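# Tikhonov Regularization of the Proximal Alternating Direction Method of Multipliers: Exact Conditions for Strong Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Attouch and Soueycatt proved that the proximal alternating direction method of multipliers converges weakly in Hilbert spaces whenever the Lagrangian has a saddle point. They asked whether a vanishing Tikhonov term in the minimization steps yields strong convergence to the solution of minimal norm. We determine exactly which positive nonincreasing coefficients $\varepsilon_k\to0$ achieve this for every convex problem with a saddle point, the multiplier update being left unchanged. The usual condition $\sum\varepsilon_k=+\infty$ is not sufficient, even in dimension three. When $k\varepsilon_k$ is monotone, the exact condition is $\lim k\varepsilon_k>0$. We also obtain the exact condition for finite dimensional problems, and show that no choice of such coefficients works for general maximal monotone operators. The convergence proof compares each iterate with an average of the later ones. Applications are given to equilibrium selection and optimal control.

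**Key words:** *alternating direction method of multipliers, Tikhonov regularization, viscosity selection, strong convergence, minimal norm solution, maximal monotone operators*

**Mathematics Subject Classification:** *65K05, 90C25, 49M27, 47H05, 65J20*

## 1 Introduction

### 1.1 Problem Statement

The data are the following:

- real Hilbert spaces $\mathcal X,\mathcal Y,\mathcal Z$;
- closed convex proper functions $f$ on $\mathcal X$ and $g$ on $\mathcal Y$;
- bounded linear operators $A:\mathcal X\to\mathcal Z$ and $B:\mathcal Y\to\mathcal Z$, with adjoints $A^t,B^t$;
- a parameter $\lambda>0$;
- a *schedule* $(\varepsilon_k)_{k\ge1}$, by which we mean a positive nonincreasing sequence tending to zero.

We study the problem
$$(P)\qquad \min\{f(x)+g(y):\ Ax-By=0\}.$$
Its *equilibria* are the saddle points of the Lagrangian, that is, the solutions of
$$\partial f(x)+A^tz\ni0,\qquad \partial g(y)-B^tz\ni0,\qquad Ax=By. \tag{1.1}$$
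When their set $S$ is nonempty, $S=S_1\times S_2$, where $S_1$ is the solution set of $(P)$ and $S_2$ is the set of Lagrange multipliers.

The alternating direction method of multipliers goes back to [11, 12], and its proximal version (PADMM) was studied in [9, 19]. Attouch and Soueycatt [2] showed that PADMM converges weakly in Hilbert spaces if $S\ne\emptyset$. In the first comment after their theorem they left a question open: does a vanishing Tikhonov term, added to the minimization steps, force strong convergence to the solution of minimal norm?

Regularization is well understood when it acts on *all* the variables of an iteration. This is the setting of Halpern [14], Wittmann [18], and Cominetti, Peypouquet and Sorin [8]. For nonincreasing coefficients the relevant condition is then $\sum\varepsilon_k=+\infty$, or its integral analogue. The primal-dual methods of [3, 4] are of this kind, since they also shrink the multiplier. This makes each step a strict contraction, or the underlying operator strongly monotone.

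A term added to the objective acts on the primal variables only, and that contraction is lost. For inertial primal-dual differential systems regularized in this way, Zhu, Hu and Fang [21, 22] proved that the lower limit of the distance to the minimal norm solution is zero. In [23] they attribute this limitation to the absence of a dual regularization. Li and Xiao [17] recently obtained convergence of the whole trajectory for a regularized system of mixed order. These works give sufficient conditions for differential systems. We give necessary and sufficient conditions for the alternating algorithm, with nonsmooth data.

### 1.2 Algorithm

From an arbitrary $(x_0,y_0,z_0)$, define for $k\ge1$
$$(V)\ \begin{cases}
x_k=\operatorname{argmin}_\xi\big\{f(\xi)+\varepsilon_k\phi(\xi)+\langle z_{k-1},A\xi\rangle+\frac\lambda2\|A\xi-By_{k-1}\|^2+\frac12\|\xi-x_{k-1}\|_{M_1}^2\big\}\\[2pt]
y_k=\operatorname{argmin}_\eta\big\{g(\eta)+\varepsilon_k\psi(\eta)-\langle z_{k-1},B\eta\rangle+\frac\lambda2\|Ax_k-B\eta\|^2+\frac12\|\eta-y_{k-1}\|_{M_2}^2\big\}\\[2pt]
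z_k=z_{k-1}+\lambda(Ax_k-By_k),
\end{cases}$$
where $\|\xi\|_M^2=\langle M\xi,\xi\rangle$. We assume:

- **(H1)** $M_1,M_2$ are bounded, self-adjoint and positive semidefinite, and $M_1+A^tA$, $M_2+B^tB$ are coercive.
- **(H2)** $\phi,\psi$ are real valued, strongly convex, and bounded above by a multiple of $1+\|\cdot\|^2$.

The question of [2] concerns the case
$$(T)\qquad M_1=\tfrac1\lambda I,\quad M_2=\tfrac1\lambda I,\quad \phi=\tfrac12\|\cdot\|^2,\quad \psi=\tfrac12\|\cdot\|^2 .$$
Assumption (H1) also allows the linearized method, and the classical method $M_1=0$, $M_2=0$ when $A$ and $B$ are bounded below.

Put $c_k=k\varepsilon_k$ and $c_k^*=\max_{j\le k}c_j$. Three conditions on the schedule will occur:

- **(E1)** $0<\inf c_k\le\sup c_k<+\infty$.
- **(E2)** $c_k\to+\infty$, $\ \sup c_k^*/c_k<+\infty$, and $\varepsilon_{m_n}/\varepsilon_{k_n}\to1$ whenever $k_n\to+\infty$ and $m_n/k_n\to1$.
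- **(E3)** $\sup c_k<+\infty$ and $\sum\varepsilon_k=+\infty$.

Note that (E1) implies (E3). Call a schedule *selecting* for a class of problems if, for every problem of the class with $S\neq\emptyset$ and every initial point, the sequence $(x_k,y_k)$ generated by $(T)$ converges strongly to the solution of minimal norm.

**Theorem 1.1.** *Fix $\lambda>0$.*

*i) A schedule is selecting for all problems $(P)$ in Hilbert spaces if and only if it satisfies (E1) or (E2).*

*ii) A schedule is selecting for all finite dimensional problems $(P)$ if and only if it satisfies (E3) or (E2).*

*iii) If $\partial f,\partial g$ are replaced by general maximal monotone operators, no schedule is selecting, even in dimension two.*

If $c_k$ is nondecreasing, then $k/m\le\varepsilon_m/\varepsilon_k\le1$ for $m\geq k$. So for monotone $c_k$, the condition in i) reduces to $\lim c_k>0$. The following examples show that both the size and the regularity of the schedule matter.

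| $\varepsilon_k$ | Selecting in finite dimension | Selecting in Hilbert spaces |
|---|---|---|
| $c\,k^{-a}$, with $c>0$ and $0<a\le1$ | yes | yes |
| $1/\log(k+1)$ | yes | yes |
| $1/(k\log(k+1))$ | yes | no |
| $4^{-j}$ for $4^j\le k<4^{j+1}$ | yes | yes |
| $2^{-j}$ for $4^j\le k<4^{j+1}$ | no | no |

All five series diverge. Section 2 proves sufficiency for the whole family $(V)$. Section 3 proves the negative statements for $(T)$.

## 2 Convergence of the Regularized Algorithm

**Theorem 2.1.** *Assume $S\ne\emptyset$, (H1) and (H2). Let $(\bar x,\bar y)$ be the minimizer of $\phi(x)+\psi(y)$ over $S_1$. Suppose that the schedule satisfies (E1) or (E2), or that it satisfies (E3) and the spaces are finite dimensional. Then every sequence generated by $(V)$ satisfies $(x_k,y_k)\to(\bar x,\bar y)$ strongly.*

*Proof.* The main step is Lemma 2.2, in which the optimality condition at time $k$ is tested against an average of the later iterates. Moving comparison points, built from earlier iterates, were used by Zamani and Glineur [20] for the subgradient method. The seminorm and the one-step inequalities of step b) are standard, see [2, 10, 15].

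**a) Normalization.** Write
$$u=(x,y),\quad w=(u,z),\quad Eu=Ax-By,\quad F(u)=f(x)+g(y),\quad \Phi(u)=\phi(x)+\psi(y).$$
Replacing $A,B,z$ by $\sqrt\lambda A,\sqrt\lambda B,z/\sqrt\lambda$, we may assume $\lambda=1$. After multiplying $\Phi$ and dividing $\varepsilon_k$ by the same constant, $\Phi-\frac12\|\cdot\|^2$ is convex.

Fix $\bar z\in S_2$. Translate $(\bar x,\bar y,\bar z)$ to the origin, add $\langle\bar z,Eu\rangle$ to $F$, and adjust additive constants. The algorithm keeps its form, and now
$$F\ge F(0)=0,\qquad \Phi(0)=0,\qquad \Phi\ge0\ \text{ on }\ S_1=\{u: F(u)=0,\ Eu=0\}.$$
We must prove that $u_k\to0$. By (H2), $\Phi$ is continuous and, for some $C_0$,
$$\tfrac14\|u\|^2-C_0\le\Phi(u)\le C_0(1+\|u\|^2). \tag{2.1}$$
Below, $C$ denotes constants independent of the iteration indices.

For $t>0$ set
$$\chi(t)=-\min_u\Big\{\Phi(u)+\frac1t\Big(F(u)+\frac12\|Eu\|^2\Big)\Big\}. \tag{2.2}$$
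This function is nonnegative and nondecreasing. Moreover $\chi(t)\to0$ as $t\to0$, by the usual viscosity argument [1]. Indeed, the minimizers $v_t$ satisfy $\Phi(v_t)\le0$. Hence they are bounded, and $F(v_t)+\frac12\|Ev_t\|^2\le C_0t$. Their weak cluster points as $t\to0$ lie in $S_1$, so $\limsup\chi(t)\le-\liminf\Phi(v_t)\le0$.

**b) One-step inequalities.** Introduce the seminorms
$$\|u\|_H^2=\|x\|_{M_1}^2+\|y\|_{M_2}^2+\|By\|^2,\qquad |w|^2=\|u\|_H^2+\|z\|^2,$$
and let $\langle\cdot,\cdot\rangle_H$ be the bilinear form of the first. By (H1), for some $h\ge1$,
$$\|u\|_H^2\le h\|u\|^2,\qquad \|u\|^2\le C\big(\|u\|_H^2+\|Eu\|^2\big). \tag{2.3}$$
For $k\ge1$ put
$$d_k=u_k-u_{k-1},\quad b_k=B(y_k-y_{k-1}),\quad r_k=Eu_k=z_k-z_{k-1},\quad \Psi_k=F+\varepsilon_k\Phi .$$
The optimality conditions of $(V)$ are
$$\begin{aligned}-A^t(z_k+b_k)-M_1(x_k-x_{k-1})&\in\partial(f+\varepsilon_k\phi)(x_k),\\ B^t(z_k+b_k)-(M_2+B^tB)(y_k-y_{k-1})&\in\partial(g+\varepsilon_k\psi)(y_k).\end{aligned}$$
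By strong convexity, for every $v\in\mathcal X\times\mathcal Y$,
$$\frac{\varepsilon_k}2\|v-u_k\|^2\le\Psi_k(v)-\Psi_k(u_k)+\langle z_k+b_k,E(v-u_k)\rangle+\langle d_k,v-u_k\rangle_H. \tag{2.4}$$
Since $\|b_k\|\le\|d_k\|_H$, expanding the squares gives
$$\langle z_k+b_k,r_k\rangle+\langle d_k,u_k\rangle_H\ge\tfrac12|w_k|^2-\tfrac12|w_{k-1}|^2+\tfrac12\|r_k+b_k\|^2. \tag{2.5}$$

Let $w^*=(0,z^*)$ with $z^*\in S_2$, so that $F(u_k)+\langle z^*,r_k\rangle\ge0$. Take $v=0$ in (2.4) and apply the expansion (2.5) to $w_k-w^*$. This yields
$$|w_k-w^*|^2+\varepsilon_k\big(2\Phi(u_k)+\|u_k\|^2\big)\le|w_{k-1}-w^*|^2. \tag{2.6}$$
Next, add (2.4) at time $k$ with $v=u_j$ to (2.4) at time $j$ with $v=u_k$. The same expansion, applied to $w_k-w_j$, gives for $j,k\ge1$
$$|w_k-w_j|^2\le|w_{k-1}-w_{j-1}|^2+2(\varepsilon_j-\varepsilon_k)\big(\Phi(u_k)-\Phi(u_j)\big). \tag{2.7}$$

**c) Comparison with averages of later iterates.**

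**Lemma 2.2.** *Let $(\beta_k)_{k\ge1}$ be nondecreasing, with $\theta_k:=\beta_k-k\ge\max\{3,8h/\varepsilon_k\}$. Put $K_k=\beta_k\varepsilon_k$ and $\vartheta_k=\theta_k/(1+\theta_k)\in[\frac34,1)$. Given $N\ge1$, define backwards*
$$p_N=0,\qquad p_{k-1}=\frac{u_k+\theta_kp_k}{1+\theta_k}\quad(1\le k\le N), \tag{2.8}$$
*and set $q_k=p_k-u_k$, $s_k=Ep_k$ and*
$$\Gamma_k=(\beta_{k+1}-\beta_k)\Big(F(p_k)+\frac k2\|s_k\|^2\Big)+(K_{k+1}-K_k)\Phi(p_k).$$
*Then*
$$\begin{aligned}&\frac{\beta_N}{4\theta_N}\Big(\|u_N\|_H^2+\|b_N+\vartheta_Nr_N\|^2\Big)+\frac12\|z_N\|^2\\&\qquad+\sum_{k=1}^{N-1}\Big(\frac{\varepsilon_k}4\|q_k\|^2+\frac{\beta_{k+1}}2\|s_k\|^2+\Gamma_k\Big)\le2|w_0|^2+C_0K_1.\end{aligned} \tag{2.9}$$

*Proof of the lemma.* Each $p_k$ is a convex combination of $0,u_{k+1},\dots,u_N$, so $F(p_k)$ is finite. With $\delta_k=p_k-p_{k-1}$ we have
$$q_k=(1+\theta_k)\delta_k,\qquad q_{k-1}=d_k+\theta_k\delta_k,\qquad r_k=s_{k-1}-\theta_kE\delta_k. \tag{2.10}$$
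Convexity and (2.8) give
$$\Psi_k(p_k)-\Psi_k(u_k)\le(1+\theta_k)\big(\Psi_k(p_k)-\Psi_k(p_{k-1})\big).$$
Take $v=p_k$ in (2.4) and multiply by $\omega_k=\beta_k/(1+\theta_k)\ge1$. We obtain
$$\frac{\omega_k\varepsilon_k}2\|q_k\|^2\le\mathrm I_k+\mathrm{II}_k+\mathrm{III}_k, \tag{2.11}$$
where
$$\begin{aligned}
\mathrm I_k&=\beta_k\big(\Psi_k(p_k)-\Psi_k(p_{k-1})\big),\\
\mathrm{II}_k&=\beta_k\big(\langle z_k,E\delta_k\rangle+\tfrac{\theta_k}2\|E\delta_k\|^2\big),\\
\mathrm{III}_k&=\beta_k\big(\langle d_k,\delta_k\rangle_H+\langle b_k,E\delta_k\rangle-\tfrac{\theta_k}2\|E\delta_k\|^2\big).
\end{aligned}$$

*First term.* Summation by parts gives
$$\sum_{k=1}^N\mathrm I_k=-\beta_1\Psi_1(p_0)-\sum_{k=1}^{N-1}\big[(\beta_{k+1}-\beta_k)F(p_k)+(K_{k+1}-K_k)\Phi(p_k)\big].$$

*Second term.* Let $Z_k=k\langle z_k,s_k\rangle-\frac12\|z_k\|^2$. By (2.10) and $z_k=z_{k-1}+r_k$,
$$\begin{aligned}\beta_k\langle z_k,E\delta_k\rangle&=k\langle z_k,s_k-s_{k-1}\rangle+\langle z_k,s_{k-1}-r_k\rangle\\&=Z_k-Z_{k-1}-(k-1)\langle r_k,s_{k-1}\rangle-\tfrac12\|r_k\|^2.\end{aligned}$$
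Substituting $r_k=s_{k-1}-\theta_k(s_k-s_{k-1})$, we find
$$\mathrm{II}_k=Z_k-Z_{k-1}+\frac{k\theta_k}2\big(\|s_k\|^2-\|s_{k-1}\|^2\big)-\Big(k-\frac12\Big)\|s_{k-1}\|^2.$$
We sum, use $s_N=0$, and drop the nonpositive term in $\|s_0\|^2$:
$$\sum_{k=1}^N\mathrm{II}_k\le\frac12\|z_0\|^2-\frac12\|z_N\|^2-\frac12\sum_{k=1}^{N-1}\big[\beta_{k+1}+k(\beta_{k+1}-\beta_k)\big]\|s_k\|^2.$$

*Third term.* Expand $\|d_k+\theta_k\delta_k\|_H^2$ and $\|b_k-\theta_kE\delta_k\|^2$, and use $\|b_k\|\le\|d_k\|_H$ and $\theta_k\delta_k=\vartheta_kq_k$. This gives
$$\mathrm{III}_k\le\frac{\beta_k}{2\theta_k}\Big(\|q_{k-1}\|_H^2-\vartheta_k^2\|q_k\|_H^2-\|b_k-\vartheta_kEq_k\|^2\Big).$$
We keep the last square only for $k=N$. Since $\beta\mapsto\beta/(\beta-k-1)$ decreases for $\beta>k+1$, the total coefficient of $\frac12\|q_k\|_H^2$, for $1\le k<N$, is
$$\frac{\beta_{k+1}}{\theta_{k+1}}-\frac{\beta_k\theta_k}{(1+\theta_k)^2}\le\frac{\beta_k}{\theta_k-1}-\frac{\beta_k\theta_k}{(1+\theta_k)^2}=\omega_k\frac{3\theta_k+1}{\theta_k^2-1}\le\frac{4\omega_k}{\theta_k}\le\frac{\omega_k\varepsilon_k}{2h}.$$
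These terms are absorbed by half of the left side of (2.11). As $q_N=-u_N$ and $\vartheta_N^2\ge\frac12$, the terminal terms give the first term of (2.9).

Finally, $\beta_1/\theta_1\le\frac43$ and $K_1\ge8h$. By (2.1) and $F\ge0$, the initial terms satisfy
$$\frac{\beta_1}{2\theta_1}\|q_0\|_H^2-\beta_1\Psi_1(p_0)\le\frac43\|u_0\|_H^2+\Big(\frac{4h}3-\frac{K_1}4\Big)\|p_0\|^2+C_0K_1\le\frac43\|u_0\|_H^2+C_0K_1.$$
Summing (2.11) now proves (2.9). □

Set $\kappa=8h+3\varepsilon_1$. The hypothesis on $\theta_k$ holds as soon as $\theta_k\ge\kappa/\varepsilon_k$. We use three choices of $(\beta_k)$.

**d) The case (E2).** First take $K_k=c_k^*+\kappa$ and $\beta_k=K_k/\varepsilon_k$. Then $\beta_{k+1}-\beta_k\ge(K_{k+1}-K_k)/\varepsilon_{k+1}\ge0$, so (2.2) gives
$$\Gamma_k\ge-(c_{k+1}^*-c_k^*)\,\chi(\varepsilon_{k+1}). \tag{2.12}$$
Since $\chi(\varepsilon_k)\to0$ and $c_k^*\to+\infty$, (2.9) implies $|w_N|^2=o(c_N^*)$. As $c_N^*=O(c_N)$,
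$$W_N:=1+\max_{k\le N}|w_k|^2=o(c_N).$$

For large $N$, let $J=\lceil N\sqrt{W_N/c_N}\,\rceil$ and $n=N-J$. Then $n/N\to1$ and $W_N/(J\varepsilon_N)\to0$. By (E2), $\varepsilon_n/\varepsilon_N\to1$.

Apply the lemma to the sequence $(w_{n+j})_{j\ge0}$, with horizon $J$ and $\beta_j=j+\kappa/\varepsilon_{n+j}$. Now $K_1\le\varepsilon_1+\kappa$, and
$$\beta_{j+1}-\beta_j\ge1,\qquad K_{j+1}-K_j=\varepsilon_{n+j+1}-j(\varepsilon_{n+j}-\varepsilon_{n+j+1}),\qquad \frac{\beta_J}{\theta_J}\ge\frac{J\varepsilon_N}\kappa .$$
Let $R_N=1+\max_{k\le N}\|u_k\|^2$. By (2.1), $\Phi(p_j)\le C_0R_N$. Together with (2.2), this gives
$$\sum_{j=1}^{J-1}\Gamma_j\ge-J\varepsilon_n\chi(\varepsilon_n)-C_0J(\varepsilon_n-\varepsilon_N)R_N.$$
Therefore, for some $\vartheta\in[\frac34,1)$ depending on $N$,
$$\|u_N\|_H^2+\|b_N+\vartheta r_N\|^2\le C\Big[\frac{W_N}{J\varepsilon_N}+\frac{\varepsilon_n}{\varepsilon_N}\chi(\varepsilon_n)+\Big(\frac{\varepsilon_n}{\varepsilon_N}-1\Big)R_N\Big]=o(R_N).$$
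Since $\|b_N\|\le\|u_N\|_H+\|u_{N-1}\|_H$, we get $\|r_N\|^2=o(R_N)$. Hence $\|u_N\|^2=o(R_N)$ by (2.3).

If $R_N$ were unbounded, we would have $R_N=1+\|u_N\|^2\to+\infty$ along a subsequence, a contradiction. So $R_N$ is bounded and $u_N\to0$.

**e) Consequences of (E3), in any dimension.** Take $K_k=K=\sup_j c_j+\kappa$ and $\beta_k=K/\varepsilon_k$. The term in $\Phi$ disappears from $\Gamma_k$, so $\Gamma_k\ge0$ and $|w_N|$ is bounded. Then $r_N$ is bounded, and so is $u_N$ by (2.3).

For fixed $k$, the point $p_k$ is a combination of $u_{k+1},\dots,u_N$ with nonnegative coefficients that do not depend on $N$ and have sum at most one. Hence it converges as $N\to+\infty$. From now on $p_k,q_k,s_k$ denote the limits. They satisfy (2.10), and by (2.9)
$$\sum_{k\ge1}\varepsilon_k\|q_k\|^2+\sum_{k\ge1}\big[\beta_{k+1}+k(\beta_{k+1}-\beta_k)\big]\|s_k\|^2<+\infty. \tag{2.13}$$

Since $d_k=q_{k-1}-\vartheta_kq_k$ and $r_k=s_k-Eq_k$, it follows that $\sum\varepsilon_k|w_k-w_{k-1}|^2<+\infty$. By (2.7) with $j=k-1$, the sequence $|w_k-w_{k-1}|^2+C\varepsilon_k$ is nonincreasing for a suitable $C$. As $\sum\varepsilon_k=+\infty$, we conclude that $|w_k-w_{k-1}|\to0$. In particular $r_k$, $b_k$ and $\|d_k\|_H$ tend to zero.

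Let $(u,z)$ be a weak cluster point of $(w_k)$. Then $Eu=0$, and passing to the limit in (2.4) gives $F(u)\le F(v)+\langle z,Ev\rangle$ for all $v$. Thus $(u,z)\in S$. Consequently
$$\liminf\Phi(u_k)\ge0. \tag{2.14}$$
By (2.3), it only remains to prove that $\|u_k\|_H\to0$.

**f) The case (E3) in finite dimension.** We argue as in Cabot [7]. By step e), $\operatorname{dist}(z_k,S_2)\to0$. Hence
$$a_k:=\|u_k\|_H^2+\operatorname{dist}(z_k,S_2)^2\le h\|u_k\|^2+o(1).$$
In (2.6), let $z^*$ be the projection of $z_{k-1}$ on $S_2$. With (2.14) we obtain
$$(1+\varepsilon_k/h)\,a_k\le a_{k-1}+o(\varepsilon_k).$$
Since $\sum\varepsilon_k=+\infty$, this implies $a_k\to0$.

**g) The case (E1).** Here $\beta_k$, $\theta_k$ and $1/\varepsilon_k$ all lie between two positive multiples of $k$. Set $\hat w_k=(p_k,z_k+\theta_ks_k)$. By (2.10),
$$\hat w_k-w_k=(q_k,\theta_ks_k),\qquad \hat w_{k+1}-\hat w_k=\Big(\frac{q_{k+1}}{1+\theta_{k+1}},\ (\beta_{k+1}-\beta_k)s_k\Big).$$
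The sums of $1/k$ and of $(\beta_{k+1}-\beta_k)/k$ over $N/2\le k\le N$ are bounded. So (2.13) and the Cauchy–Schwarz inequality give
$$\sum_{k\ge1}\frac{|\hat w_k-w_k|^2}k<+\infty,\qquad \sum_{N/2\le k<N}|\hat w_{k+1}-\hat w_k|\to0. \tag{2.15}$$
It follows that $\frac1N\sum_{N/2\le k\le N}|w_k-\hat w_N|^2\to0$.

Fix $\delta\in(0,\frac14)$. By averaging, there are integers $m=m_N\in[1,\delta N]$ such that
$$|w_{N-m}-\hat w_N|+|w_{N-2m}-\hat w_N|\to0.$$
Sum (2.7), with $j=k-m$, over $N-m<k\le N$:
$$|w_N-w_{N-m}|^2\le|w_{N-m}-w_{N-2m}|^2+Cm\varepsilon_{N-2m}\le o(1)+C\delta .$$
Here $C$ does not depend on $\delta$, so $|w_N-\hat w_N|\to0$. By (2.15),
$$\max_{N/2\le k\le N}|w_k-w_N|\to0. \tag{2.16}$$

Now sum (2.6), with $w^*=0$, over $\lceil N/2\rceil<k\le N$. By (2.16) and boundedness,
$$\sum_{\lceil N/2\rceil<k\le N}\varepsilon_k\big(2\Phi(u_k)+\|u_k\|^2\big)\le o(1).$$
The total weight $\sum\varepsilon_k$ on this range stays between two positive constants. By (2.14), the minimum of $\|u_k\|$ on the range tends to zero. Then (2.16) gives $\|u_N\|_H\to0$, which completes the proof. □

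### Comments

1. The proof is quantitative. If $c_k$ is nondecreasing, the first choice in step d) gives $\theta_k=\kappa/\varepsilon_k$, and $c_{k+1}-c_k\le\varepsilon_{k+1}$. In the normalization of step a), (2.3), (2.9) and (2.12) then yield
$$\|u_N\|^2\le\frac C{N\varepsilon_N}\Big(1+\sum_{k\le N}\varepsilon_k\chi(\varepsilon_k)\Big).$$

2. Only $(P)$ is assumed to have a Lagrange multiplier. The regularized problems need not have one. The theorem makes no claim about the convergence of $(z_k)$.

## 3 Sharpness of the Conditions

In this section the algorithm is $(T)$, the parameter $\lambda>0$ is arbitrary, and $\mathcal Y=\{0\}$. With $w=(x,z)$ and $T_1=\partial f$, the iteration reads
$$w_{k-1}-w_k\in\lambda\mathcal M_kw_k,\qquad \mathcal M_k(x,z)=(T_1x+\varepsilon_kx+A^tz,\ -Ax). \tag{3.1}$$
This makes sense for any maximal monotone operator $T_1$. Each step is a resolvent, hence nonexpansive. Therefore, for any sequence $(w_k')$,
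$$\|w_N-w_N'\|\le\|w_0-w_0'\|+\sum_{k=1}^N\operatorname{dist}\big(w'_{k-1}-w'_k,\ \lambda\mathcal M_kw_k'\big). \tag{3.2}$$

### 3.1 Schedules That Are Too Small

**Theorem 3.1.** *Suppose that $(c_k)$ is bounded and $\inf c_k=0$. Let $f$ be the indicator function of the positive cone of $\ell^2$. There are a bounded injective operator $A:\ell^2\to\ell^2$ and an orbit of (3.1) with $\limsup\|x_k\|\ge\frac34$, although $0$ is the only solution of $(P)$ and $(0,0)\in S$.*

*Proof.* The orbit will repeatedly pass a fixed amount of energy from $z$ to $x$ and then to a new coordinate of $z$.

Let $\mu_N=\frac1N\sum_{k\le N}c_k$. For integers $J,n\geq1$ we have $c_k\le Jc_n$ when $n\le k\le Jn$. Thus $\mu_{Jn}\le(\sup c_k)/J+Jc_n$, and $\liminf\mu_N=0$. We can therefore choose $0=N_0<N_1<\cdots$, with $N_n\ge2N_{n-1}$, such that the numbers $\omega_n=\pi/(N_n-N_{n-1})$ satisfy
$$\pi\sum_{n\ge1}\Big(\omega_n+\frac{\omega_{n+1}}{\omega_n}+2\lambda\mu_{N_n}\Big)\le\frac14. \tag{3.3}$$

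Let $(e_n)_{n\geq1}$ be the canonical basis, $v_n=(e_{n+1}-e_n)/\sqrt2$, and $Ae_n=\omega_nv_n/\lambda$. The operator $A$ is bounded and injective. For $0\le t\le\pi$ put
$$\gamma_n(t)=\Big(\sin t\ e_n,\ \frac{e_n+e_{n+1}}{\sqrt2}-\cos t\ v_n\Big).$$
Since $\gamma_n(\pi)=\gamma_{n+1}(0)$, we may define $w_k'=\gamma_n(\omega_n(k-N_{n-1}))$ for $N_{n-1}\le k\le N_n$.

At $(x,z)=\gamma_n(t)$, the vector $\lambda A^tz$ has at most three nonzero coordinates:

- coordinate $n$ equals $-\omega_n\cos t$;
- coordinate $n-1$, if $n\ge2$, is nonnegative, and is cancelled by an element of the normal cone $\partial f(x)$;
- coordinate $n+1$ has modulus at most $\omega_{n+1}$.

Also $\lambda Ax=\omega_n\sin t\ v_n$. Hence
$$\operatorname{dist}\big(-\omega_n\gamma_n'(t),\ \lambda\mathcal M_k\gamma_n(t)\big)\le\omega_{n+1}+\lambda\varepsilon_kt.$$
By Taylor's formula, for $N_{n-1}<k\le N_n$ the $k$-th term of (3.2) is at most $\omega_n^2+\omega_{n+1}+\lambda\omega_nc_k$. There are $\pi/\omega_n$ such indices, and $\omega_n\le2\pi/N_n$. By (3.3), the orbit issued from $w_0'$ stays within $\frac14$ of $(w_k')$. Since $\limsup\|x_k'\|=1$, the result follows. □

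A constraint qualification does not prevent this behavior. Take $\mathcal Y=\ell^2$, $B=I$, $g=2\|\cdot\|$ and $y_0=0$. Since $\|z_k\|\le\sqrt2+\frac14<2$, we get the same orbit, with $y_k=0$.

The construction also works for $\varepsilon_k\equiv0$. It then gives a linear program on which neither the primal iterates nor the multipliers of PADMM converge strongly. Earlier examples of merely weak convergence for proximal and splitting methods are in [5, 6, 13, 16].

### 3.2 Schedules That Drop Too Abruptly

**Theorem 3.2.** *Suppose that $(c_k)$ is unbounded and that (E2) fails. Let $\mathcal X=\mathbb R\times\mathbb R^2$, $\mathcal Z=\mathbb R^2$ and $A(\alpha,\zeta)=\zeta$. There is a compact convex set $D$ such that, with $f$ its indicator function, $S\ne\emptyset$ and the sequence $(x_k)$ issued from $w_0=0$ does not converge.*

*Proof.* The Tikhonov term will slowly build up a large multiplier. When $\varepsilon_k$ drops, this multiplier pushes $x_k$ away from the solution of minimal norm. Baire's theorem makes this happen infinitely often.

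**a) The drops.** There are $\rho>1$ and integers $k_n<m_n$ such that
$$c_{k_n}\to+\infty,\qquad \varepsilon_{k_n}\ge\rho\,\varepsilon_{m_n},\qquad (m_n-k_n)\varepsilon_{m_n}=o(c_{k_n}). \tag{3.4}$$
If $c^*_{m_n}/c_{m_n}\to+\infty$ for some sequence $(m_n)$, choose $k_n\le m_n$ with $c_{k_n}=c^*_{m_n}$. Otherwise $c_k\to+\infty$, so the last requirement of (E2) fails. This provides sequences satisfying (3.4), with $m_n/k_n\to1$.

Fix $\gamma\in(0,1)$ with $1+4\gamma<\rho$.

**b) Reduction to a density statement.** Let $o_1=(1,0)$ and $o_2=(2,0)$ in $\mathbb R\times\mathbb R^2$. Let $\mathcal D$ be the set of compact convex subsets of $[0,2]\times[0,1]\times[-1,1]$ that contain $o_1$ and $o_2$. It is complete for the Hausdorff distance. For $D\in\mathcal D$, zero is a Lagrange multiplier, and the solution of minimal norm is $(\bar\alpha,0)$ with $\bar\alpha\le1$.

Write $x_k=(\alpha_k,\zeta_k)$. Each step computes a projection onto $D$ for a fixed Euclidean metric, so $x_k$ depends continuously on $D$. The sets
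$$\mathcal O_N=\{D\in\mathcal D:\ \alpha_k>1+\gamma\ \text{ for some }k\ge N\}$$
are thus open. We shall prove that they are dense.

The polytopes $D_0=\operatorname{conv}\{o_1,o_2,v_1,\dots,v_l\}\in\mathcal D$ for which each $Av_i$ has a positive first coordinate are dense in $\mathcal D$. Fix one. Let $e=(0,1)$. Choose $p=(1,\sigma)$ with $0<\sigma<1$, and $\sigma_0>0$, such that $\langle p,Av_i\rangle\ge\sigma_0$ for all $i$. Take any $\tau\in(0,\frac12]$ so small that
$$\rho(1-\tau)>1+4\gamma,\qquad (1+\tau)(1+2\gamma)\le1+3\gamma .$$
For large $n$, write $k_*=k_n$ and $m=m_n$, and set
$$T=\sqrt{\lambda\tau c_{k_*}/8},\qquad \mu=\frac T{\lambda k_*},\qquad \nu=\frac{(1+4\gamma)\varepsilon_m}{\sigma T},$$
$$a_1=(1-\tau,\mu p),\qquad a_2=(2,-\nu e),\qquad D=\operatorname{conv}(D_0\cup\{a_1,a_2\}).$$
Below, $O$ and $o$ refer to $n\to+\infty$, uniformly in $k$. We have $T\to+\infty$, $\mu T=\tau\varepsilon_{k_*}/8$, and $\mu,\nu\to0$. So $D$ belongs to $\mathcal D$ and lies within $\tau+o(1)$ of $D_0$. It suffices to show that $D\in\mathcal O_N$ for large $n$.

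Relation (3.1) says that $z_k=z_{k-1}+\lambda\zeta_k$ and that $x_k$ minimizes over $D$ the affine function
$$\ell_k(\alpha,\zeta)=\pi_k(\alpha-1)+\langle\tilde z_k,\zeta\rangle,$$
where
$$\pi_k=\frac{\alpha_k-\alpha_{k-1}}\lambda+\varepsilon_k\alpha_k,\qquad \tilde z_k=z_k+\frac{\zeta_k-\zeta_{k-1}}\lambda+\varepsilon_k\zeta_k.$$
Note that $\ell_k(o_1)=0$, $\pi_k=O(1)$ and $\tilde z_k=z_{k-1}+O(1)$.

**c) Growth of the multiplier.** We claim that
$$x_k'=a_1,\qquad z_k'=(\varepsilon_1/\sigma_0+\lambda\mu k)\,p\qquad(0\le k\le k_*)$$
satisfies (3.1). For this sequence $\pi_k=(1-\tau)\varepsilon_k$ and $\tilde z_k=t_kp$, with $\varepsilon_1/\sigma_0\le t_k\le T+O(1)$. Thus $\ell_k(o_2)\ge0$ and $\ell_k(v_i)\ge0$. For large $n$, moreover,
$$\ell_k(a_2)\ge\varepsilon_m\big[\rho(1-\tau)-(1+4\gamma)(1+o(1))\big]\ge0,\qquad \ell_k(a_1)\le-\tfrac12\tau\varepsilon_{k_*}+4\mu T=0.$$
So $a_1$ minimizes $\ell_k$, as claimed. By (3.2), the orbit issued from $0$ satisfies $z_{k_*}=Tp+O(1)$.

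**d) The excursion.** We return to the orbit issued from $0$. Let $m'=m+\lceil3/(\lambda\gamma\varepsilon_m)\rceil$. By (3.4), $\nu(m'-k_*)=o(T)$. We show by induction that, for $k_*\le k\le m'$,
$$z_k=z_{k_*}+sp-s'e\quad\text{for some }s\ge0\text{ and }0\le s'\le\lambda\nu(k-k_*).$$
If this holds for $k-1$, then $\ell_k(v_i)\ge\sigma_0T-o(T)>0$ for all $i$. Hence $x_k\in\operatorname{conv}\{o_1,o_2,a_1,a_2\}$, and the assertion holds for $k$.

It follows that, for $k_*<k\le m'$ and $n$ large, $\langle\tilde z_k,p\rangle\ge0$ and $\langle\tilde z_k,e\rangle\ge\sigma T-o(T)$. Therefore
$$\ell_k(a_1)\ge-\tau\pi_k,\qquad \ell_k(a_2)\le\pi_k-(1+3\gamma)\varepsilon_m<\ell_k(o_2).$$

Suppose that $\alpha_k\le1+\gamma$ for all $m<k\le m'$. Then $x_k\ne a_2$, so $o_1$ or $a_1$ minimizes $\ell_k$. Consequently
$$\pi_k-(1+3\gamma)\varepsilon_m\ge\min\{0,-\tau\pi_k\}.$$
This forces $\pi_k>0$, and then $\pi_k\ge(1+2\gamma)\varepsilon_m$. By the definition of $\pi_k$, we get $\alpha_k-\alpha_{k-1}\ge\lambda\gamma\varepsilon_m$. Summing gives $\alpha_{m'}-\alpha_m\ge3$, which is impossible in $[0,2]$. Thus $D\in\mathcal O_N$ once $m\ge N$.

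**e) Conclusion.** By Baire's theorem, some $D$ belongs to every $\mathcal O_N$. For this $D$, $\limsup\alpha_k\ge1+\gamma>\bar\alpha$.

On the other hand, the solution of minimal norm is a cluster point. Indeed, $b_k=0$ here. In the normalization of Section 2, inequality (2.4) with $v=0$, together with (2.5) and (2.2), gives
$$\sum_{k\le N}\varepsilon_k\big(\|u_k\|^2-2\chi(\varepsilon_k)\big)\le|w_0|^2.$$
Since $\sum\varepsilon_k\ge\sup c_k=+\infty$, we have $\liminf\|u_k\|=0$. Hence $(x_k)$ does not converge. □

### 3.3 Maximal Monotone Operators

The weak convergence proof in [2] uses only the maximal monotonicity of $\partial f$ and $\partial g$, as the second comment in that paper suggests. Lemma 2.2 uses function values, and the next result shows that monotonicity alone cannot suffice.

**Theorem 3.3.** *Let $(\varepsilon_k)$ be any schedule with $\sum\varepsilon_k=+\infty$. Let $\mathcal X=\mathbb R^2$, $\mathcal Z=\mathbb R$ and $A(\alpha,\zeta)=\zeta$. There is a maximal monotone operator $T_1$ such that the system $T_1x+A^tz\ni0$, $Ax=0$ has a solution, while $(x_k)$ fails to converge for some orbit of (3.1).*

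*Proof.* **a) An oscillating sequence.** Let $\delta=\min\{\frac14,\frac1{16\lambda}\}$ and let $t_0$ be large. Define $t_k>t_{k-1}$ by $t_k(t_k-t_{k-1})=\varepsilon_k$. Then $\varepsilon_k\le t_k^2-t_{k-1}^2\le2\varepsilon_k$, so $t_k\to+\infty$. For $t_0$ large we also have
$$t_k\le2t_{k-1},\qquad t_k^2\le(1+\lambda\varepsilon_k/2)\,t_{k-1}^2.$$
Set $\gamma_k=1+\delta\sin(\log t_k)$ and $\alpha_0=\gamma_0$. For $k\ge1$ define
$$\zeta_k=\frac{\varepsilon_k}{\lambda t_k},\qquad \alpha_k-\alpha_{k-1}=\lambda\varepsilon_k(\gamma_k-\alpha_k).$$
Both $\alpha_k$ and $\gamma_k$ stay in $[1-\delta,1+\delta]$. We have
$$(1+\lambda\varepsilon_k)(\gamma_k-\alpha_k)=\gamma_k-\alpha_{k-1},\qquad |\gamma_k-\gamma_{k-1}|\le2\delta\varepsilon_k/t_k^2,$$
so by induction $|\gamma_k-\alpha_k|\le4\delta/(\lambda t_k^2)$. Since $\log t_k$ tends to infinity by vanishing steps, both $1-\delta$ and $1+\delta$ are cluster points of $(\alpha_k)$.

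The same bound gives $|\alpha_k-\alpha_{k-1}|\le4\delta\log(t_k/t_{k-1})$. Hence, for $1\le j<k$ and $\varrho=1-t_j/t_k$,
$$\max\{|\alpha_k-\alpha_j|,|\gamma_k-\gamma_j|\}\le4\delta\min\{1,\log(t_k/t_j)\}\le8\delta\varrho. \tag{3.5}$$

**b) The operator.** For $k\ge1$ put $x_k'=(\alpha_k,\zeta_k)$ and $\xi_k=(-\varepsilon_k\gamma_k,-t_k)$. For $1\le j<k$ let $\Delta=\varepsilon_j-\varepsilon_k+\varrho\varepsilon_k$. Then $\zeta_j-\zeta_k=\Delta/(\lambda t_j)$, and $|\varepsilon_j\gamma_j-\varepsilon_k\gamma_k|\le2\Delta$ by (3.5). Therefore
$$\begin{aligned}\langle\xi_k-\xi_j,x_k'-x_j'\rangle&=(\varepsilon_j\gamma_j-\varepsilon_k\gamma_k)(\alpha_k-\alpha_j)+(t_k-t_j)(\zeta_j-\zeta_k)\\&\ge\varrho\Delta\Big(\frac1\lambda-16\delta\Big)\ge0.\end{aligned}$$
With $x^*=(2+2/\lambda,0)$ we also have
$$\langle\xi_k,x_k'-x^*\rangle=\varepsilon_k\big[\gamma_k(2+2/\lambda-\alpha_k)-1/\lambda\big]\ge0.$$
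So the pairs $(x_k',\xi_k)$ and $(x^*,0)$ form a monotone graph. Let $T_1$ be a maximal monotone extension. Then $x=x^*$, $z=0$ solves the system.

**c) The orbit.** Put $\varepsilon_0=\varepsilon_1$, $\zeta_0=\zeta_1$ and $w_k'=(\alpha_k,\zeta_k,t_k-\varepsilon_k\zeta_k)$ for $k\ge0$. Using $\xi_k\in T_1x_k'$, we see that the $k$-th term of (3.2) is at most
$$(\zeta_{k-1}-\zeta_k)+(\varepsilon_{k-1}\zeta_{k-1}-\varepsilon_k\zeta_k).$$
These terms have sum $(1+\varepsilon_1)\zeta_1$, which is less than $\delta/2$ for $t_0$ large. The orbit issued from $w_0'$ stays within $\delta/2$ of $(w_k')$, so its first coordinate does not converge. □

*Proof of Theorem 1.1.* Sufficiency in i) and ii) is Theorem 2.1. Necessity in i) follows from Theorem 3.1 if $(c_k)$ is bounded, and from Theorem 3.2 otherwise.

A summable schedule is never selecting. Indeed, for $\mathcal X=\mathbb R$, $f=0$, $A=0$ and $x_0\neq0$, the sequence $x_k=x_0\prod_{j\le k}(1+\lambda\varepsilon_j)^{-1}$ does not tend to zero. Together with Theorem 3.2 this gives necessity in ii). Together with Theorem 3.3 it gives iii). □

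## 4 Applications

In both applications the schedule satisfies (E1) or (E2).

### 4.1 Selection of Equilibria in Games

Two players have costs $f(x)$ and $g(y)$ and share the constraint $Ax=By$. System (1.1) describes the equilibria supported by a common price $z$, and we assume that one exists. In $(V)$ the players reply in turn, each paying a cost to change, and the price follows the violation of the constraint.

Take $\phi(x)=\frac12\|x-x^\circ\|^2$ and $\psi(y)=\frac12\|y-y^\circ\|^2$. These terms express a fading attachment to private reference decisions $x^\circ$ and $y^\circ$. By Theorem 2.1, the decisions converge strongly to the equilibrium decisions nearest to $(x^\circ,y^\circ)$. The price rule needs no knowledge of the references or of the schedule.

### 4.2 Optimal Control without Control Cost

Let $\Omega\subset\mathbb R^d$ be open and bounded, $\Omega_0\subset\Omega$ measurable, and $y_d\in L^2(\Omega_0)$. Let $U_{ad}\subset L^2(\Omega)$ be nonempty, closed, convex and bounded. The problem
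$$\min\Big\{\frac12\int_{\Omega_0}|y-y_d|^2:\ -\Delta y=v,\ \ y\in H_0^1(\Omega),\ \ v\in U_{ad}\Big\}$$
has solutions by weak compactness, and it may have many.

Use the functional setting of [2]: $\mathcal X=H_0^1(\Omega)$, $\mathcal Y=L^2(\Omega)$, $\mathcal Z=H^{-1}(\Omega)$, $A=-\Delta$, and $B$ the injection. With the Dirichlet norm on $\mathcal X$, the operator $A$ is an isometric isomorphism. The tracking term $f$ is differentiable, so for an optimal state $\bar y$ the vector $-(A^t)^{-1}\nabla f(\bar y)$ is a multiplier. Thus $S\ne\emptyset$.

For $0<\nu<\|B\|^{-2}$ set
$$\phi(y)=\frac\nu2\|y\|_{H_0^1}^2,\qquad \psi(v)=\frac12\|v\|_{L^2}^2-\frac\nu2\|v\|_{H^{-1}}^2 .$$
These functions satisfy (H2), and $\phi(y)+\psi(v)=\frac12\|v\|_{L^2}^2$ whenever $-\Delta y=v$. By Theorem 2.1, the controls generated by $(V)$ converge strongly in $L^2(\Omega)$ to the optimal control of least norm, and the states converge strongly in $H_0^1(\Omega)$.
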